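\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{{\mathbb R}}

\begin{document}

\title{Optimal step length for the whole run of the Newton method on a self-concordant function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The step length $1/(1+\rho)$, where $\rho$ is the Newton decrement, maximizes the worst-case decrease of a self-concordant function in one Newton iteration. We solve the corresponding problem for the whole run, up to an absolute additive constant. To reduce the gap in function value from $\Delta$ to $\varepsilon$, this step length needs $\Delta/\log(3/2)+\log_2\log(1/\varepsilon)+O(1)$ iterations in the worst case. An explicit different step length, which also depends only on $\rho$, lowers the coefficient of $\Delta$ from $2.466\ldots$ to $1/\log(1+r_*)=1.706\ldots$, where $r_*$ is the positive root of $2r+\log(1-r)=0$. No deterministic second-order descent method saves more than a bounded number of further iterations.
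\end{abstract}

\section{Introduction}

We study how Newton's method should be damped in order to minimize a self-concordant function in as few iterations as possible. This class of functions, on which barrier methods for conic programming are built, is due to Nesterov and Nemirovskii \cite{NN}.

\begin{definition}
A convex $C^3$ function $F$ on an open convex set $D\subset\R^n$ is \emph{self-concordant} if
\begin{equation}\label{sc}
|F'''(x)[h,h,h]|\le 2(F''(x)[h,h])^{3/2}\qquad(x\in D,\ h\in\R^n),
\end{equation}
and \emph{strongly self-concordant} if it also tends to $+\infty$ at the boundary of $D$.
\end{definition}

Let $\rho$ denote the Newton decrement. The classical step length $1/(1+\rho)$ decreases $F$ by at least $\rho-\log(1+\rho)$, see \cite{NN,GG}. Ivanova and Hildebrand \cite{IH} proved by optimal control theory that no step length guarantees more in a single iteration. Other one-step criteria are treated in \cite{KGT,H}. In particular, Hildebrand \cite{H} finds the worst-case next decrement for $\rho<1$, and shows that for short steps it is attained in dimension one. For univariate functions, tight bounds on the decrement after several iterations are given in \cite{RBHG}.

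The best bound we know in terms of the initial gap $\Delta$ in function value comes from the recursion of Dvurechensky and Nesterov \cite[Theorem 3]{DN}. At large gaps it gives a decrease approaching $1-\log2$ per iteration, and hence about $3.259\,\Delta$ iterations. Their path-following schemes have a bound of order $\sqrt\Delta$ times a factor involving the diameter of the initial sublevel set in the local norm. That diameter is exponential in $\Delta$ on our worst-case examples, so these bounds are compatible with the lower bounds below.

The extremal function of \cite{IH} has a special feature: the step $1/(1+\rho)$ lands exactly on its minimizer. It therefore does not show what happens in a long run. We determine the worst-case number of iterations of this step length up to an additive constant, and find the leading term $2.466\,\Delta$. We then give a step length with leading term $1.706\,\Delta$, and prove that it is optimal, again up to an additive constant, among all deterministic second-order descent methods. All bounds are independent of the dimension.

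As in \cite{H,IH}, we treat the third derivative along a segment as a control. The new ingredient is the choice of path. Instead of following the Newton step, we reach the next iterate along two segments, the first orthogonal and the second parallel to the direction of the minimizer. The lower bounds use the resisting oracle technique of Nemirovski and Yudin \cite{NY}. Doubly logarithmic lower bounds are known for other function classes, see \cite{NY,ASS}.

Section \ref{sec:problem} formulates the problem and states the result. Section \ref{sec:solution} sets up the control system, derives the upper bounds from it, and proves the matching lower bounds.

\section{Problem statement}\label{sec:problem}

Let $\mathcal S$ be the class of strongly self-concordant functions, in any dimension, which have a positive definite Hessian and a minimizer $x^*$. We write
\[
\|h\|_x=\sqrt{F''(x)[h,h]},\qquad \rho=\rho(x)=\sqrt{F'(x)^\top F''(x)^{-1}F'(x)},
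\]
and call $\delta(x)=F(x)-F(x^*)$ the \emph{gap}. The damped Newton method is
\begin{equation}\label{newton}
x_{k+1}=x_k-\gamma_kF''(x_k)^{-1}F'(x_k).
\end{equation}
We compare it with a much larger family of methods.

\begin{definition}
Fix $\Delta$ and $\varepsilon$. An \emph{instance} is a pair $(F,x_0)$ with $F\in\mathcal S$ and $\delta(x_0)\le\Delta$. A \emph{method} is a deterministic rule, possibly depending on $\Delta$ and $\varepsilon$, which computes $x_{k+1}$ from $x_0,\dots,x_k$ and the values of $F,F',F''$ at these points. It is \emph{feasible} if on every instance all $x_k$ lie in $D$. It is a \emph{descent method} if moreover $F(x_{k+1})\le F(x_k)$ on every instance and for all $k$. Its complexity is
\[
N(\Delta,\varepsilon)=\sup_{(F,x_0)}\ \min\{k:\ \delta(x_k)\le\varepsilon\}.
\]
\end{definition}

Every point at which $F$ is evaluated thus counts as an iterate, including the trial points of a line search. Our problem is to minimize $N(\Delta,\varepsilon)$ over descent methods.

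Let $r_*$ be the unique root in $(0,1)$ of $2r+\log(1-r)=0$. One has $0.7968<r_*<0.7969$. Put $\theta=1/r_*-1\approx0.255$ and $\bar r=0.82$. With $\rho_k=\rho(x_k)$, we propose the step length
\begin{equation}\label{rule}
\gamma_k=\frac{R(\rho_k)}{\rho_k},\qquad
R(\rho)=\begin{cases}
\dfrac{\rho}{1+\theta\rho},&\rho\le1,\\[2ex]
\min\Bigl\{r_*+\dfrac{\rho-1}{4},\ \bar r\Bigr\},&\rho\ge1,
\end{cases}
\end{equation}
with $\gamma_k=1$ if $\rho_k=0$.

\begin{theorem}\label{main}
Let $\Delta\ge1$ and $0<\varepsilon\le1/4$. In the following, $O(1)$ is bounded in absolute value by a constant independent of $\Delta$, $\varepsilon$, the dimension and the method.
\begin{enumerate}
\item[(i)] Method \eqref{newton} with step length \eqref{rule} is a descent method, and
\[
N(\Delta,\varepsilon)=\frac{\Delta}{\log(1+r_*)}+\log_2\log\frac1\varepsilon+O(1).
\]
\item[(ii)] Every descent method satisfies
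\[
N(\Delta,\varepsilon)\ge\frac{\Delta}{\log(1+r_*)}+\log_2\log\frac1\varepsilon-O(1).
\]
Every feasible method satisfies this bound with $\log 2$ in place of $\log(1+r_*)$.
\item[(iii)] Method \eqref{newton} with $\gamma_k=1/(1+\rho_k)$ has
\[
N(\Delta,\varepsilon)=\frac{\Delta}{\log(3/2)}+\log_2\log\frac1\varepsilon+O(1).
\]
\end{enumerate}
\end{theorem}

For large $\Delta$, the step length which is optimal for one iteration therefore needs about $44.5\%$ more iterations than \eqref{rule} in the worst case. If the descent requirement is dropped, the theorem places the best coefficient of $\Delta$ for feasible methods between $1.442$ and $1.707$; we do not determine it. We make no attempt to optimize the additive constants.

We shall use the following standard facts \cite[Sections 5.1, 5.2]{N}. Let $\omega(t)=t-\log(1+t)$ and $\omega_*(t)=-t-\log(1-t)$. For $F\in\mathcal S$, $x\in D$ and $t=\|y-x\|_x$,
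\begin{align}
&|F'''(x)[h_1,h_2,h_3]|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x,\label{tri}\\
&y\in D\ \text{ and }\ (1-t)^2F''(x)\preceq F''(y)\preceq(1-t)^{-2}F''(x)&&\text{if }t<1,\label{hess}\\
&F(y)\ge F(x)+F'(x)[y-x]+\omega(t)&&\text{if }y\in D,\label{low}\\
&(F'(y)-F'(x))[y-x]\ge t^2/(1+t)&&\text{if }y\in D,\label{mono}\\
&\delta(x)\le\omega_*(\rho)&&\text{if }\rho<1.\label{gap}
\end{align}
For $\rho>0$ let $h=-F''(x)^{-1}F'(x)/\rho$, so that $\|h\|_x=1$. Step \eqref{newton} leads from $x$ to $x+rh$ with $r=\gamma\rho$. We denote the decrease by $d(r)$. Integrating \eqref{hess} twice gives
\begin{equation}\label{classic}
d(r):=F(x)-F(x+rh)\ge\rho r-\omega_*(r)\qquad(0\le r<1).
\end{equation}
Since $\omega_*(r_*)=r_*$, at $\rho=1$ rule \eqref{rule} takes the longest step for which \eqref{classic} excludes an increase of $F$.

\section{Solution using a control system}\label{sec:solution}

\subsection{Statement of the control problem}

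We first model a distant minimizer by the following assumption at the current point $x$: there is a vector $v$ with $\|v\|_x=1$ such that
\begin{equation}\label{rec}
\|v\|_y\le-F'(y)[v]\qquad\text{whenever }\|y-x\|_x\le\bar r.
\end{equation}
This inequality is familiar for recession directions of self-concordant barriers \cite{NN,N}. In Section \ref{sec:count} we show that it holds after a small rescaling of $F$ when the gap is large and $\rho\le2$.

Put $c=F''(x)[h,v]\le1$. Since $-F'(x)[v]=\rho c$, assumption \eqref{rec} gives
\begin{equation}\label{cos}
1/\rho\le c\le1.
\end{equation}
For $0<r\le\bar r$ we decompose the step as
\[
rh=Te+rc\,v,\qquad T=r\sqrt{1-c^2},\qquad\|e\|_x=1,\qquad F''(x)[e,v]=0.
\]
If $c=1$, the first term is absent. The segments from $x$ to $y=x+Te$ and from $y$ to $x+rh$ both lie in the ellipsoid in \eqref{rec}. On the first segment define
\[
w(s)=\|e\|_{x+se},\qquad a(s)=-F'(x+se)[v]>0,
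\]
\[
B=\int_0^T(T-s)w(s)^2\,ds,\qquad\alpha=\frac{a(T)}{a(0)},
\]
with $B=0$ and $\alpha=1$ if $c=1$. By Taylor's formula,
\[
F(x)-F(y)=\rho r(1-c^2)-B.
\]
On the second segment, $g(t)=-F'(y+tv)[v]$ satisfies $g'\ge-g^2$ by \eqref{rec}. Hence $g(t)\ge g(0)/(1+tg(0))$, and
\[
F(y)-F(x+rh)\ge\log(1+rc\,g(0)).
\]
Here $g(0)=\alpha\rho c\ge\alpha$. Adding the two contributions and using \eqref{cos}, we obtain
\begin{equation}\label{cost}
d(r)\ge r\Bigl(\frac1c-c\Bigr)-B+\log(1+rc\,\alpha).
\end{equation}

It remains to bound $B$ and $\alpha$ jointly. As in \cite{IH}, inequality \eqref{sc} means that $w'=uw^2$ with a continuous control $u(s)\in[-1,1]$. Thus
\[
w(s)=\frac1{1-U(s)},\qquad U(s)=\int_0^su(t)\,dt.
\]
The next lemma shows that a control which makes $B$ large limits the decrease of $a$.

\begin{lemma}\label{control}
For every $p\in(0,1)$,
\[
\frac{1-\alpha^{1-p}}{1-p}\le I_p:=\int_0^T\frac{(p+1/p)s-U(s)^2/(ps)}{(1-U(s))^2}\,ds,
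\qquad\text{and}\qquad I_p\ge0.
\]
\end{lemma}

\begin{proof}
The second claim follows from $|U(s)|\le s$. For the first, assume $T>0$ and work in the scalar product $F''(x+se)$. Write $v=q\,e/w+v_\perp$ with $v_\perp$ orthogonal to the unit vector $e/w$. Then $q=-a'/w$, and \eqref{rec} gives $q^2+\|v_\perp\|^2\le a^2$.

The linear form $F'''(x+se)[e,e,\cdot]/(2w^2)$ has norm at most $1$ by \eqref{tri}, and takes the value $u$ on $e/w$. Therefore
\[
-a''=F'''(x+se)[e,e,v]\le2w^2\bigl(uq+\sqrt{1-u^2}\sqrt{a^2-q^2}\bigr),
\]
and so
\[
\Bigl(-\frac{a'}{w^2}\Bigr)'=-\frac{a''}{w^2}-2uq\le2\sqrt{1-u^2}\sqrt{a^2-q^2}.
\]
Set $b=a^{1-p}$, $Z=-a'/(a^pw^2)$ and $\xi=q/a$. Then $b'=-(1-p)w^2Z$, and
\[
Z'\le b\bigl(2\sqrt{1-u^2}\sqrt{1-\xi^2}+p\xi^2\bigr)\le b\Bigl(p+\frac{1-u^2}{p}\Bigr)
\]
by the inequality of arithmetic and geometric means.

Let $s_0$ maximize $a$ on $[0,T]$. If $s_0=T$, then $\alpha\ge1$ and there is nothing to prove. Otherwise $Z(s_0)=0$; this includes the case $s_0=0$, because $a'(0)=0$. For $s>s_0$, the Cauchy--Schwarz inequality gives
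\[
Z(s)\le b(s_0)\int_0^s\Bigl(p+\frac{1-u^2}p\Bigr)dt\le b(s_0)\Bigl(\bigl(p+\tfrac1p\bigr)s-\frac{U(s)^2}{ps}\Bigr).
\]
Integrating the equation for $b$, we find $\alpha^{1-p}\ge b(T)/b(s_0)\ge1-(1-p)I_p$.
\end{proof}

\subsection{Estimate of the decrease}

\begin{proposition}\label{ideal}
Under assumption \eqref{rec} we have $\rho\ge1$ and
\begin{align}
d(r)&\ge\log(1+r)&&\text{for }0<r\le2/3,\label{da}\\
d(r)&\ge\log(1+r)-(\rho-1)/9&&\text{for }0<r\le\bar r,\label{db}\\
d(\bar r)&\ge\log(1+\bar r)-0.012.\label{dc}
\end{align}
\end{proposition}

\begin{proof}
The inequality $\rho\ge1$ is contained in \eqref{cos}. We apply Lemma \ref{control} with
\[
m=\frac{\bar rc}{1+\bar rc}<0.451,\qquad\mu=1.7,\qquad p=\mu m\in(m,1).
\]
Let $m_0=rc/(1+rc)\le m$. For $0<t\le1$ we have $1-m_0+m_0t\ge t^{m_0}\ge t^p$, and hence $rc/(1+rct)\le mt^{-p}$. If $\alpha<1$, integration over $[\alpha,1]$ and the lemma give
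\[
\log(1+rc\,\alpha)\ge\log(1+rc)-mI_p.
\]
For $\alpha\ge1$ this holds because $I_p\ge0$. In view of \eqref{cost}, we must bound
\[
B+mI_p=\int_0^T\frac{A(s)-U(s)^2/(\mu s)}{(1-U(s))^2}\,ds,\qquad A(s)=T-s+\Bigl(\mu m^2+\frac1\mu\Bigr)s.
\]

\emph{Elimination of the control.} Since $\mu m^2+1/\mu<1$, the function $A$ is nonnegative and decreasing. So $sA(s)\le P(s):=\int_0^sA$. H\"older's inequality gives $(1+\bar rc)^2(c^2+\bar r)\ge(1+\bar r)^3c^2$, that is, $m^2\le\bar r^2(\bar r+c^2)/(1+\bar r)^3$. Consequently
\[
\bar r^2\,\frac{1+\mu+\mu^2m^2}{2}\le0.90774+0.10838\,(0.82+c^2)\le1+0.105\,c^2,
\]
and
\begin{equation}\label{P}
\mu P(T)=T^2\,\frac{1+\mu+\mu^2m^2}2\le\frac{r^2}{\bar r^2}(1-c^2)(1+0.105\,c^2)<1.
\end{equation}
In particular $\mu sA(s)<1$. The identity
\[
A(1-U)^2-(1-\mu sA)\Bigl(A-\frac{U^2}{\mu s}\Bigr)=\frac{(U-\mu sA)^2}{\mu s}
\]
shows that the integrand is at most $A/(1-\mu sA)\le P'/(1-\mu P)$, whatever the control. Using \eqref{P} and the convexity of $t\mapsto-\log(1-t)$, we get
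\[
B+mI_p\le-\frac1\mu\log(1-\mu P(T))\le-\frac{10}{17}\,\frac{r^2}{\bar r^2}\log\bigl(c^2(0.895+0.105\,c^2)\bigr).
\]

\emph{Elimination of the angle.} Write $c=\exp(-\tau)$. By \eqref{cos}, $0\le\tau\le\log\rho\le\rho-1$. For $q\in(0,1)$ put $\phi_q(\tau)=-\log(1-q+q\exp(-\tau))$. We have proved that $d(r)\ge\log(1+r)-E$, where
\[
E=\phi_{r/(1+r)}(\tau)-2r\sinh\tau+\frac{10}{17}\,\frac{r^2}{\bar r^2}\bigl(2\tau+\phi_{0.105}(2\tau)\bigr).
\]
With $z=\phi_q'\in(0,1)$ one has $\phi_q''=-z(1-z)$ and $\phi_q'''=z(1-z)(1-2z)<0.1$. Since $\phi_q(0)=0$ and $\phi_q'(0)=q$, it follows that
\begin{equation}\label{taylor}
\phi_q(\tau)\le q\tau,\qquad\phi_q(\tau)\le q\tau-\frac{q(1-q)}2\tau^2+\frac{\tau^3}{60}.
\end{equation}
The first bound and $\sinh\tau\ge\tau$ give
\[
E\le\tau r\Bigl(\frac1{1+r}-2+\frac{1.3\,r}{\bar r^2}\Bigr).
\]
The bracket increases with $r$ and is negative at $r=2/3$. At $r=\bar r$ its product with $r$ is $0.1105\ldots<1/9$. This proves \eqref{da} and \eqref{db}.

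For $r=\bar r$, the second bound in \eqref{taylor} and $\sinh\tau\ge\tau+\tau^3/6$ give
\[
E\le0.111\,\tau-0.234\,\tau^2-0.17\,\tau^3.
\]
Adding $0.17\,\tau(\tau-0.2)^2\ge0$, we obtain $E\le0.1178\,\tau-0.302\,\tau^2<0.012$, which is \eqref{dc}.
\end{proof}

\subsection{Number of iterations}\label{sec:count}

We now remove assumption \eqref{rec}. We treat both step lengths together, with the notation
\begin{align*}
r&=R(\rho),&\lambda&=\log(1+r_*)&&\text{for rule \eqref{rule}},\\
r&=\rho/(1+\rho),&\lambda&=\log(3/2)&&\text{for the classical rule}.
\end{align*}

\begin{proposition}\label{far}
There are absolute constants $\Delta_0,C_0$ such that, for both rules, every $F\in\mathcal S$ and every $x$ with $\delta(x)\ge\Delta_0$,
\[
d(r)\ge\lambda-C_0\exp(-\delta(x)/2).
\]
\end{proposition}

\begin{proof}
If $\rho>2$, then \eqref{classic} gives $d(r)>0.74>\lambda$ for both rules. So let $\rho\le2$, and put $\ell=\|x^*-x\|_x$ and $v=(x^*-x)/\ell$. By \eqref{low},
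\begin{equation}\label{dist}
\delta(x)\le(\rho-1)\ell+\log(1+\ell)\le2\ell.
\end{equation}
Taking $\Delta_0\ge280$, we have $\ell\ge140$.

Let $\|y-x\|_x\le\bar r$. From \eqref{hess} we get
\[
\|v\|_y\ge0.18,\qquad\|y-x\|_y\le5,\qquad F'(y)[y-x]\le\rho\bar r+\frac{\bar r^2}{1-\bar r}\le6.
\]
By \eqref{mono}, $-F'(y)[x^*-y]\ge\|x^*-y\|_y-1\ge\ell\|v\|_y-6$. Therefore
\[
-F'(y)[v]\ge\|v\|_y-\frac{12}\ell\ge\sigma\|v\|_y,\qquad\sigma:=1-\frac{70}\ell\in[1/2,1).
\]
The function $\tilde F=\sigma^{-2}F$ belongs to $\mathcal S$, and its local norms are those of $F$ divided by $\sigma$. It thus satisfies \eqref{rec} with the vector $\sigma v$. Its decrement is $\rho/\sigma$, and its decrease function is $\sigma^{-2}d(\sigma r)$. Moreover $|d'|\le5$ on $[0,\bar r]$ by \eqref{hess}. Proposition \ref{ideal} for $\tilde F$ now shows that $\rho\ge1-70/\ell$, and that \eqref{da}--\eqref{dc} hold for $F$ up to an error $O(1/\ell)$.

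We claim that, with an absolute constant $C_1$,
\begin{equation}\label{margin}
d(r)\ge\lambda+0.0006\max\{\rho-1,0\}-C_1/\ell.
\end{equation}
If $\rho<1$, then $1-\rho\le70/\ell$, and the claim follows from \eqref{db} because $r$ is Lipschitz in $\rho$. For $1\le\rho\le2$ there are three cases.
\begin{itemize}
\item For the classical rule, $r\le2/3$ and $\log(1+r)\ge\lambda+(\rho-1)/15$. Apply \eqref{da}.
\item For rule \eqref{rule} with $r<\bar r$, we have $\log(1+r)\ge\lambda+(\rho-1)/7.28$. Apply \eqref{db}.
\item For rule \eqref{rule} with $r=\bar r$, we have $\log(1+r)-\lambda\ge(\bar r-r_*)/1.82>0.0126$. Apply \eqref{dc}.
\end{itemize}

By \eqref{dist}, either $(\rho-1)\ell\ge\delta(x)/2$ or $\log(1+\ell)\ge\delta(x)/2$. In the first case \eqref{margin} gives $d(r)\ge\lambda$, provided $\Delta_0\ge2C_1/0.0006$. In the second case $1/\ell\le2\exp(-\delta(x)/2)$, and we take $C_0=2C_1$.
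\end{proof}

At bounded gaps we rely on \eqref{classic}. For rule \eqref{rule} this bound vanishes at $\rho=1$, so we consider two consecutive steps.

\begin{lemma}\label{middle}
Rule \eqref{rule} defines a descent method. There is an absolute constant $\eta>0$ such that $F(x_k)-F(x_{k+2})\ge\eta$ whenever $\rho_k,\rho_{k+1}\ge1/4$.
\end{lemma}

\begin{proof}
Feasibility follows from $R\le\bar r<1$. Put $d_0(\rho)=\rho R(\rho)-\omega_*(R(\rho))$. This function is continuous, vanishes at $\rho=1$, and tends to infinity with $\rho$. We show that it is positive for all other $\rho>0$, which proves descent by \eqref{classic}.

For $\rho\le1$ and $r=R(\rho)$ we have $\rho=r/(1-\theta r)$, so
\[
\frac{\omega_*(r)}{\rho r}=\frac12+\sum_{j\ge1}\Bigl(\frac1{j+2}-\frac\theta{j+1}\Bigr)r^j.
\]
As $\theta<2/3$, this is strictly increasing in $r$, and it equals $1$ at $r=r_*$. For $\rho>1$ we have $r\in(r_*,\bar r]$ and
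\[
d_0(\rho)\ge(2+4(r-r_*))r+\log(1-r).
\]
The right side is concave on $[r_*,\bar r]$, vanishes at $r_*$, and exceeds $1.7157-1.7148>0$ at $\bar r$.

Suppose the second assertion fails. Then there is a sequence of functions and pairs of consecutive steps, with decrements $\rho,\rho_+\ge1/4$, whose total decrease tends to zero. The properties of $d_0$ force $\rho\to1$ and $\rho_+\to1$. Let the first step lead from $x$ to $x_+=x+rh$, so that $r\to r_*$, and choose coordinates with $F''(x)=I$. By \eqref{hess}, the matrix $M(s)=(1-s)^{-2}I-F''(x+sh)$ satisfies $0\preceq M(s)\preceq31I$ on $[0,r]$. Also
\[
\int_0^r(r-s)\,h^\top M(s)h\,ds=d(r)-d_0(\rho)\to0.
\]
The functions $h^\top M(s)h$ are nonnegative, and by \eqref{sc} and \eqref{hess} they are Lipschitz with an absolute constant. Hence they tend to zero uniformly on $[0,r]$. So does $|M(s)h|$, because $|Mh|^2\le31\,h^\top Mh$. Since $F''(x_+)^{-1}\preceq31I$, we obtain, with errors measured in the Euclidean norm,
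\[
F'(x_+)=\Bigl(\frac r{1-r}-\rho\Bigr)h+o(1),\qquad F''(x_+)^{-1}h=(1-r)^2h+o(1).
\]
Thus $\rho_+=|r-\rho(1-r)|+o(1)\to2r_*-1<1$, a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
Increase $\Delta_0$ so that $C_0\exp(-\Delta_0/2)\le\lambda/2$. Let $k_1$ be the first index with $\delta(x_{k_1})<\Delta_0$. By Proposition \ref{far}, each earlier step lowers the gap by at least $\lambda/2$. Hence $\sum_{k<k_1}\exp(-\delta(x_k)/2)=O(1)$. Summing the inequality of that proposition gives $k_1\le\Delta/\lambda+O(1)$.

Within $O(1)$ further iterations we reach a point with $\rho\le1/4$. For rule \eqref{rule} this follows from Lemma \ref{middle}, and for the classical rule from $d(r)\ge\omega(\rho)$.

At such a point, in coordinates with $F''(x)=I$,
\[
F'(x+rh)=-(\rho-r)h+\int_0^r(F''(x+sh)-I)h\,ds.
\]
By \eqref{hess}, the next decrement satisfies
\[
\rho_+\le\frac{\rho-r}{1-r}+\frac{r^2}{(1-r)^2}.
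\]
The right side equals $2\rho^2$ for the classical rule, and is at most $(4\theta/3+16/9)\rho^2<3\rho^2$ for rule \eqref{rule}. After $j$ more steps we thus have $3\rho\le(3/4)^{2^j}$. By \eqref{gap}, $j=\log_2\log(1/\varepsilon)+O(1)$ steps suffice.
\end{proof}

\subsection{Optimality of the step length}

The lower bounds already hold in dimension one. We use the standard observation that a univariate function with $F''=W^{-2}$, where $W>0$ is $C^1$, is self-concordant if and only if $|W'|\le1$ (see, e.g., \cite{RBHG}).

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
Set $K=2$ for a feasible method, $K=1+r_*$ for a descent method, and $K=3/2$ for the classical rule. We show that
\begin{equation}\label{lb}
N(\Delta,\varepsilon)\ge\frac\Delta{\log K}+\log_2\log\frac1\varepsilon-O(1).
\end{equation}

\emph{The linear term.} Run the method on $F_0(x)=x-\log x$, whose minimal value is $1$, from the point $x_0<1$ with gap $\Delta$. Then $x_0<\exp(-\Delta)$. The gap at $1/4$ is $0.636\ldots$, so also $x_0<1/4$. We claim that
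\begin{equation}\label{growth}
b:=\max_{i\le k}x_i\le1/4\quad\Longrightarrow\quad x_{k+1}\le Kb.
\end{equation}
For the classical rule this is immediate, since $\rho_k=1-x_k$ and $x_{k+1}=x_k(1+\rho_k/(1+\rho_k))$.

In the other cases, for small $\zeta>0$ choose a $C^1$ function $W$ with $|W'|\le1$, with $W(x)=x$ on $(0,b]$, and with $W'=-1$ for $x\ge(1+\zeta)b$. Its positive zero lies in $[2b,2(1+\zeta)b]$. Let $G_\zeta$ coincide with $F_0$ on $(0,b]$ and satisfy $G_\zeta''=W^{-2}$ up to this zero. Then $G_\zeta$ tends to infinity at both ends of its domain, so $G_\zeta\in\mathcal S$. From $W(x)\le x$ we get $G_\zeta\ge F_0$, so $(G_\zeta,x_0)$ is an instance. On it the method produces the same points $x_0,\dots,x_{k+1}$ as on $F_0$. Feasibility gives $x_{k+1}\le2b$ in the limit $\zeta\to0$.

For a descent method we have $x_k=b$, since $F_0$ is strictly decreasing on $(0,1/4]$. As $\zeta\to0$, the function $W$ tends to $2b-x$ uniformly on $[b,(1+r_*)b]$. Hence
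\[
G_\zeta((1+r_*)b)-G_\zeta(b)\to(b-1)r_*+\omega_*(r_*)=br_*>0.
\]
By convexity, for small $\zeta$ every point $x\ge(1+r_*)b$ of the domain has a larger value than $x_k$. This proves \eqref{growth}.

Let $k_0$ be the first index with $x_{k_0}>1/4$. All earlier iterates have gap larger than $\varepsilon$, so $N(\Delta,\varepsilon)\ge k_0$, and we may assume $k_0$ finite. By \eqref{growth},
\begin{equation}\label{k0}
k_0\ge\frac{\Delta-\log4}{\log K},\qquad x_0,\dots,x_{k_0}\le1/2.
\end{equation}

\emph{The doubly logarithmic term.} We are still free to change $F_0$ to the right of $1/2$. Fix a $C^1$ function $W$ with $W(x)=x$ on $(0,1/2]$ and $0\le W'\le1$, which is constant on $[0.6,\infty)$. Let $\Phi_0=F_0$ on $(0,1/2]$ and $\Phi_0''=W^{-2}$. Then $2\le\Phi_0''\le4$ on $[1/2,\infty)$, so the minimizer $z_0$ of $\Phi_0$ exceeds $0.6$. Moreover $\Phi_0(z_0)>F_0(z_0)\ge1$. Fix $L_0\in(0,1/2]$ such that
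\[
J_0=(z_0-L_0,z_0+L_0)\subset(0.6,\infty),\qquad L_0^3\le\Phi_0(z_0)-1.
\]
Fix also a smooth function $\psi$ supported in $[-1,1]$, with $|\psi^{(i)}|\le1$ for $0\le i\le3$ and $\beta:=\psi'(0)>0$. None of these choices depends on $\Delta$, $\varepsilon$ or the method.

We construct functions $\Phi_j$ with minimizers $z_j$, and nested intervals $J_j=(z_j-L_j,z_j+L_j)$, such that the iterates $x_0,\dots,x_{k_0+j}$ on $\Phi_j$ avoid $J_j$. For $j=0$ this holds by \eqref{k0}. The two candidates for $\Phi_{j+1}$ are
\[
\Phi_j(x)\qquad\text{and}\qquad\Phi_j(x)+2^{-j-1}L_j^3\,\psi\Bigl(\frac{x-z_j}{L_j}\Bigr).
\]
Each differs from $\Phi_0$ only on $J_0$, where $\Phi_0$ is quadratic. In absolute value, the difference is at most $L_0^3$, its second derivative at most $L_0$, and its third derivative at most $1$. So both candidates belong to $\mathcal S$ and have gap at most $\Delta$ at $x_0$. Their second derivatives are at least $1$ everywhere and at most $5$ on $J_0$.

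The method produces the same points $x_0,\dots,x_{k_0+j+1}$ on both candidates. The second one has derivative $g_j=2^{-j-1}\beta L_j^2\le L_j/4$ at $z_j$, so the distance between the two minimizers lies in $[g_j/5,g_j]$. One of them is at distance at least $L_{j+1}:=g_j/10$ from $x_{k_0+j+1}$, and we select that candidate. Then $J_{j+1}\subset J_j$, which completes the induction.

On $\Phi_j$, all of $x_0,\dots,x_{k_0+j}$ have gap at least $L_j^2/2$. The recursion
\[
\log(1/L_{j+1})=2\log(1/L_j)+(j+1)\log2+\log(10/\beta)
\]
gives $\log(2/L_j^2)\le C_2\,2^j$ with an absolute constant $C_2$. Hence $N(\Delta,\varepsilon)>k_0+j$ for every $j\ge0$ with $C_2\,2^j<\log(1/\varepsilon)$. Together with $N(\Delta,\varepsilon)\ge k_0$ and \eqref{k0}, this yields \eqref{lb}. This proves (ii) and the lower bound in (iii). The lower bound in (i) follows from (ii) and Lemma \ref{middle}.
\end{proof}

\begin{thebibliography}{10}

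\bibitem{ASS}
Y.~Arjevani, O.~Shamir, and R.~Shiff.
\newblock Oracle complexity of second-order methods for smooth convex optimization.
\newblock {\em Mathematical Programming}, 178:327--360, 2019.

\bibitem{KGT}
E.~De~Klerk, F.~Glineur, and A.~B. Taylor.
\newblock Worst-case convergence analysis of inexact gradient and {N}ewton methods through semidefinite programming performance estimation.
\newblock {\em SIAM Journal on Optimization}, 30(3):2053--2082, 2020.

\bibitem{DN}
P.~Dvurechensky and Y.~Nesterov.
\newblock Improved global performance guarantees of second-order methods in convex minimization.
\newblock arXiv:2408.11022, 2024.

\bibitem{GG}
W.~Gao and D.~Goldfarb.
\newblock Quasi-{N}ewton methods: superlinear convergence without line searches for self-concordant functions.
\newblock {\em Optimization Methods and Software}, 34(1):194--217, 2019.

\bibitem{H}
R.~Hildebrand.
\newblock Optimal step length for the {N}ewton method: Case of self-concordant functions.
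\newblock {\em Math. Methods Oper. Res.}, 94:253--279, 2021.

\bibitem{IH}
A.~Ivanova and R.~Hildebrand.
\newblock Optimal step length for the maximal decrease of a self-concordant function by the {N}ewton method.
\newblock arXiv:2202.06909, 2022.

\bibitem{NY}
A.~Nemirovski and D.~Yudin.
\newblock {\em Problem Complexity and Method Efficiency in Optimization}.
\newblock Wiley, 1983.

\bibitem{N}
Y.~Nesterov.
\newblock {\em Lectures on Convex Optimization}.
\newblock Springer, 2018.

\bibitem{NN}
Y.~Nesterov and A.~Nemirovskii.
\newblock {\em Interior-Point Polynomial Algorithms in Convex Programming}.
\newblock SIAM, 1994.

\bibitem{RBHG}
A.~Rubbens, N.~Bousselmi, J.~M. Hendrickx, and F.~Glineur.
\newblock Performance estimation of second-order optimization methods on classes of univariate functions.
\newblock arXiv:2506.22764, 2025.

\end{thebibliography}

\end{document}
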